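# Receiver Quantization Under Unknown Noise: Worst-Case Rate Loss and the Minimax Loading Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without quantization, a Gaussian codebook with nearest neighbor decoding achieves $\log(1+\mathsf{SNR})$ for every noise distribution of a given power. Zhou, Pang, and Zhang showed that, in Gaussian noise, an optimally loaded $b$-bit uniform quantizer lowers the generalized mutual information (GMI) by $\log(1+\mathsf{mmse}\cdot\mathsf{SNR})$, where $\mathsf{mmse}$ is its normalized minimum mean square error. We ask what can be guaranteed when the noise is i.i.d. and independent of the input, but only its power is known.

Let $\rho^2=\mathsf{SNR}/(1+\mathsf{SNR})$. At fixed SNR and as $b\to\infty$, the worst-case loss at the Gaussian-optimal loading factor $L^*$ decays by only $6.02\rho^2$ dB per bit. The minimax loading factor is asymptotic to $L^*/\rho$, and the minimax loss is asymptotic to $\log(1+\mathsf{mmse}\cdot(1+\mathsf{SNR}))$. Up to an explicit remainder, this loss is guaranteed at every resolution. We also determine the minimax loss in two regimes where the SNR may vanish as $b$ grows. Finally, at fixed SNR and high resolution, randomizing the gain or changing the output levels guarantees the Gaussian-noise loss, to first order, against all noise distributions at once.

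## I. Introduction

A common reason for analyzing Gaussian codebooks with nearest neighbor decoding is that their rate depends on the noise only through its power [1]. A designer can compute with Gaussian noise and obtain the same rate under impulsive noise or interference.

An analog-to-digital converter breaks this argument, because its distortion depends on the whole distribution of its input. A gain control that measures power sets the same quantization range for all noises of that power. This paper asks how much of the robustness survives quantization, and how the range should then be chosen.

### A. Related Work on Receiver Quantization

Zhang [2] derived the GMI of this architecture under a memoryless nonlinearity. The closest work to ours is by Zhou, Pang, and Zhang [3]. For Gaussian noise, they wrote the rate loss as $\log(1+\gamma\mathsf{SNR})$ with $\gamma$ independent of the SNR. They proved that, for the uniform quantizer, the same loading factor minimizes both $\gamma$ and the mean square error (MSE). Robustness is one of their reasons for choosing the architecture, but they do not analyze other noise laws.

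Output post-processing for a known channel law is treated in [4], and non-Gaussian signals in [5]. The suppression of a weak signal by constant-envelope interference in a coarse quantizer is classical [6]. Marti, Stutz-Tirri, and Studer [7] obtained a requirement of one bit per 6.02 dB of jamming power from mutual information bounds, which agrees with Theorem 8(iii) below. We know of no earlier determination of the minimax loading factor or the minimax GMI loss over all noises of a given power.

### B. Related Work in Quantization Theory and Robust Statistics

Hui and Neuhoff [8] found the asymptotically MSE-optimal loading factor for a known density. Minimax quantizers for distortion criteria are studied in [9], [10]. The MSE gives little guidance in our noise class: rare, very large impulses keep the worst-case MSE of any bounded quantizer at or above the noise power.

The ratio $A^2/B$ used below is the efficacy of robust detection theory [11]. Our construction in Sec. VII follows Huber's idea of choosing a nonlinearity that equalizes the risk over a class of distributions [12]. The Fourier treatment of granular error is also standard [13].

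### C. Our Work

*1) Problem:* We keep the architecture of [3] and minimize the GMI over all i.i.d. noises of a given power. We then optimize the loading factor.

*2) Method:* We express the effect of overload through the density $f$ and the tail probability $S$ of the magnitude of the quantizer input. Removing a threshold at $v$ adds a multiple of $f(v)-vS(v)$ to an upper bound on $\gamma$. This expression is linear in the noise law, so it can be maximized. It is also a weighted derivative, so it can be cancelled by averaging over the loading factor.

*3) Summary of Contribution:*

- In Sec. III, we show that Gaussian noise is never the worst case for a finite symmetric quantizer, and we solve the one-bit case.
- In Sec. IV, we prove a guarantee for the loading factor $L^*/\rho$ at every resolution and SNR.
- In Sec. V, we find the high-resolution worst-case loss at fixed SNR, including the constant in its overload term.
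- In Sec. VI, we show that $L^*/\rho$ is asymptotically minimax at fixed SNR, and we treat vanishing SNR.
- In Sec. VII, we give a random gain and a choice of levels that asymptotically remove the extra loss. Neither depends on the SNR.

*Notation:* We write $\phi$ and $Q$ for the standard normal density and tail, and
$$Q_1(t)=\int_t^\infty Q=\phi(t)-tQ(t),\qquad Q_2(t)=\int_t^\infty Q_1=\frac{Q(t)-tQ_1(t)}2 .$$
The symbol $\sim$ means that a ratio tends to one. As $t\to\infty$, we have $Q\sim\phi/t$, $Q_1\sim\phi/t^2$, and $Q_2\sim\phi/t^3$. The ratios $\phi/Q$ and $Q/Q_1$ are increasing, by log-concavity.

## II. Preliminaries

### A. Transceiver Architecture and Noise Class

The codebook is i.i.d. $\mathcal N_{\mathbb C}(0,\sigma_x^2)$, and the front-end observes $hX+Z$. The noise is i.i.d. over time and independent of the input. Its law is arbitrary subject to $\mathrm E|Z|^2=\sigma^2$; circular symmetry is not assumed. Put
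$$\mathsf{SNR}=\frac{|h|^2\sigma_x^2}{\sigma^2}\in(0,\infty),\qquad \rho=\sqrt{\frac{\mathsf{SNR}}{1+\mathsf{SNR}}},\qquad C=\log(1+\mathsf{SNR}).$$

The real and imaginary parts are divided by $\sqrt{(|h|^2\sigma_x^2+\sigma^2)/2}$ and passed through a symmetric quantizer $q$, giving the output $Y$. A symmetric quantizer is a nonzero odd step function with finitely many levels, nonnegative on $(0,\infty)$. The decoder selects the scaled codeword nearest to the output sequence.

Let $U$ be one of the two normalized noise components, chosen by a fair coin. The corresponding quantizer input is
$$V=\rho N+U,\qquad \mathrm EU^2=1-\rho^2,\tag{1}$$
where $N$ is standard normal and independent of $U$. Every law with this second moment can occur.

The uniform quantizer has $2K=2^b$ levels and step size $\ell$. Its thresholds are $k\ell$ for $|k|<K$, and its levels are $\pm(k-\frac12)\ell$ for $1\le k\le K$. Its loading factor is $L=K\ell$.

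### B. Two Known Results

**Proposition 1** ([2]; see [3, Prop. 1]): *For a memoryless channel with an i.i.d. complex Gaussian codebook and nearest neighbor decoding, the GMI maximized over the decoder's scaling is*
$$I_{\rm GMI}=-\log(1-\Delta),\qquad \Delta=\frac{|\mathrm E[X\overline Y]|^2}{\sigma_x^2\,\mathrm E|Y|^2}.$$

All rates below are understood in this sense.

For the uniform quantizer, let $\mathsf{mse}(L)=\mathrm E(N-q(N))^2$. Denote its minimizer by $L^*$ and its minimum by $\mathsf{mmse}$. By [8], as $K\to\infty$,
$$L^*\sim2\sqrt{\ln(2K)},\qquad \mathsf{mmse}\sim\frac{\ln(2K)}{3K^2}.\tag{2}$$

## III. Worst-Case Rate Under Symmetric Quantization: Exact Results

Define
$$A=\frac{\mathrm E[Nq(V)]}{\rho},\qquad B=\mathrm E[q(V)^2],\qquad \gamma=1-\frac{A^2}{B},\qquad \Gamma=\sup_U\gamma ,$$
where the supremum is over the laws in (1). Let $\gamma_{\rm G}$ be the value of $\gamma$ for Gaussian noise. For the uniform quantizer, $\min_L\gamma_{\rm G}=\mathsf{mmse}$ [3, Sec. IV-B].

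**Theorem 2:** *For every symmetric quantizer and every noise law,*
$$I_{\rm GMI}=C-\log(1+\gamma\,\mathsf{SNR}).\tag{3}$$
*The worst-case loss is therefore $\log(1+\Gamma\,\mathsf{SNR})$. Moreover, $\Gamma>\gamma_{\rm G}$ at every SNR.*

*Proof:* Each component of $hX$ is independent of the other component of $Y$. The cross terms in Proposition 1 thus vanish, and $\Delta=\rho^2A^2/B$. This gives (3).

Suppose that Gaussian noise maximizes $\gamma$, and put $c=A/B>0$. Let $\Phi$ be the convolution of the distribution $c^2q^2-2cq'$ with the density of $\rho N$. It is bounded and continuous.

Multiply the Gaussian density of $U$ by $1+\epsilon w$, where $w$ is bounded and $\mathrm Ew(U)=\mathrm E[U^2w(U)]=0$. The derivative of $\gamma$ at $\epsilon=0$ is $\mathrm E[\Phi(U)w(U)]$. It must vanish for every such $w$, so $\Phi$ is a linear combination of $1$ and $u^2$. Being bounded, $\Phi$ is constant.

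Gaussian convolution is injective on tempered distributions, so $c^2q^2-2cq'$ is constant too. This is impossible, since $q'$ contains point masses. ∎

**Corollary 3:** *Under one-bit quantization, the worst-case GMI is*
$$-\log\Big(1-\frac2\pi e^{-1/\mathsf{SNR}}\Big).$$

*Proof:* For $q=\operatorname{sgn}$ we have $\Delta=4(\mathrm E\,\phi(U/\rho))^2$. Since $\phi(u/\rho)$ is convex in $u^2$, the minimum is attained when $|U|$ is constant. ∎

We will often use the quantity
$$\psi=1-2A+B,\qquad\text{which satisfies}\qquad \gamma=\psi-\frac{(B-A)^2}{B}\le\psi .\tag{4}$$
It is affine in the noise law. For Gaussian noise it equals the MSE.

## IV. Uniform Quantization: A Guarantee at Every Resolution

For $0<\lambda\le\infty$, let $q_{\ell,\lambda}$ be the mid-rise quantizer of step $\ell$ that keeps only the thresholds with $|k\ell|<\lambda$. The uniform quantizer is $q_{L/K,L}$. Let $A_\infty$ and $B_\infty$ denote $A$ and $B$ for $q_{\ell,\infty}$.

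Put $S(v)=\Pr(|V|\ge v)$ and $f=-S'$, so that
$$S(v)=\mathrm E\sum_\pm Q\Big(\frac{v\pm U}\rho\Big),\qquad f(v)=\frac1\rho\,\mathrm E\sum_\pm\phi\Big(\frac{v\pm U}\rho\Big).\tag{5}$$
Define
$$G(v)=2\big(f(v)-vS(v)\big),\qquad \delta=\frac\ell\rho,\qquad \xi=e^{-2\pi^2/\delta^2},\qquad \zeta=\sum_{k\ge1}\xi^{k^2}.$$

**Lemma 4:** *For $q_{\ell,\lambda}$ we have $A=A_\infty-D_1$ and $B=B_\infty-D_2$, where*
$$D_1=\ell\sum_{k\ell\ge\lambda}f(k\ell),\qquad D_2=2\ell\sum_{k\ell\ge\lambda}k\ell\,S(k\ell).$$
*Furthermore,*
$$A_\infty=1+2\sum_{k\ge1}\xi^{k^2}\,\mathrm E\cos\frac{2\pi kU}\ell,\qquad B_\infty=1+\frac{\ell^2}{12}+2\rho^2(A_\infty-1)+r,\tag{6}$$
*with $|r|\le(2\ell/\pi+\ell^2/\pi^2)\zeta$. Consequently,*
$$\psi=\frac{\ell^2}{12}+\Omega+R,\qquad \Omega=2D_1-D_2=\ell\sum_{k\ell\ge\lambda}G(k\ell),\qquad |R|\le\Big(2+\frac\ell\pi\Big)^2\zeta .\tag{7}$$
*These formulas also hold for $\rho=1$ and $U=0$, and in that case $R\ge0$.*

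*Proof:* See Appendix A. ∎

We call $\Omega$ the overload term. Unlike the overload distortion in the MSE, it can be negative.

**Theorem 5:** *For every $K$, $L$, and SNR, the uniform quantizer satisfies*
$$\Gamma(L)\le\frac{\mathsf{mse}(\rho L)}{\rho^2}+\varepsilon,\qquad \varepsilon=\Big(2+\frac\ell\pi\Big)^2\zeta .$$
*In particular, with $L=L^*/\rho$, every noise law gives*
$$I_{\rm GMI}\ge C-\log\big(1+\mathsf{mmse}\cdot(1+\mathsf{SNR})+\varepsilon\,\mathsf{SNR}\big).\tag{8}$$

*Proof:* The function $\phi(t)-cQ(t)$ has derivative $(c-t)\phi(t)$. Hence
$$\phi(t)-cQ(t)\le Q_1(c)\quad\text{for all }t.\tag{9}$$
Applying this to (5) with $c=\rho v$ gives $G(v)\le4Q_1(\rho v)/\rho$. By (4) and (7),
$$\gamma\le\frac1{\rho^2}\Big[\frac{(\rho\ell)^2}{12}+4\rho\ell\sum_{k\ge K}Q_1(k\rho\ell)\Big]+\varepsilon .$$
A standard normal input has $G=4Q_1$. By the last assertion of Lemma 4, the bracket is therefore at most $\mathsf{mse}(\rho L)$. Finally, $\mathsf{SNR}/\rho^2=1+\mathsf{SNR}$. ∎

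*Remark:* With $L=L^*/\rho$, the scaled output $\rho^2q(V)$ is obtained by applying the MSE-optimal uniform quantizer for the signal $\rho N$ to the linear estimate $\rho^2V$.

The remainder is small even at low resolution: $\varepsilon<10^{-5}$ for $b=3$ and $\mathsf{SNR}\ge0$ dB. As another example, take $b=8$ and $\mathsf{SNR}=-10$ dB, where $L^*\approx3.94$ and $\mathsf{mmse}\approx8.8\times10^{-5}$. At $L^*$, noise supported on $\{0,\pm3.8\}$ gives $\gamma\approx7.5\times10^{-3}$. At $L^*/\rho\approx13.1$, every noise gives $\gamma<10^{-3}$.

## V. Asymptotic Analysis: Characterization of $\Gamma(L)$

### A. The Overload Term

Put $T=\rho L$ and $t_\pm=(L\pm|U|)/\rho$. For the uniform quantizer, (5) gives
$$D_1=\mathrm E\sum_\pm\delta\sum_{j\ge0}\phi(t_\pm+j\delta),\qquad \Omega=\mathrm E\,[H(t_-)+H(t_+)],$$
where
$$H(t)=2\delta\sum_{j\ge0}g_t(j\delta),\qquad g_t(x)=\phi(t+x)-(T+\rho^2x)\,Q(t+x).$$

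We need three elementary facts. First, for $t\ge T$ and $x\ge0$,
$$g_t(x)\ge Q_1(t+x),\qquad\text{and hence}\qquad H(t)\ge2Q_2(t)>0.\tag{10}$$
Second, since $\phi$ is unimodal,
$$\frac{H(t)}2\le\delta\sum_{j\ge0}\phi(t+j\delta)\le Q(t)+\delta\,\phi(\max\{t,0\}).\tag{11}$$
The right side is at most $1+\delta$. It is at most $2\phi(t)$ when $t\ge1$ and $\delta\le1$.

Third, each interval $[\lambda+j\ell,\lambda+(j+1)\ell)$ contains exactly one multiple of $\ell$. For a smooth integrable $F$, it follows that
$$\Big|\ell\sum_{k\ell\ge\lambda}F(k\ell)-\int_\lambda^\infty F\Big|\le\ell\int_\lambda^\infty|F'|.\tag{12}$$

### B. Worst-Case Loss at Fixed SNR

**Theorem 6:** *Fix the SNR. If $K\to\infty$, $L\to\infty$, and $L=o(K^{1/3})$, then*
$$\Gamma(L)=\frac{L^2}{12K^2}+(\kappa+o(1))\frac{\phi(\rho L)}{(\rho L)^5}+o(K^{-2}),\qquad \kappa=2\,\mathsf{SNR}\;e^{1/(1+\mathsf{SNR})}.\tag{13}$$
*The right side is attained by noise supported on $\{0,\pm u_1\}$, with $u_1\sim L/(1+\mathsf{SNR})$.*

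*Proof:* The assumptions give $\delta T^2\to0$ and $\ell^4+\zeta=o(K^{-2})$.

We first maximize $H$. Direct integration gives
$$\int_0^\infty g_t=Q(t)-TQ_1(t)-\rho^2Q_2(t)=(t-T)Q_1(t)+(2-\rho^2)Q_2(t).\tag{14}$$
Also,
$$g_t'(x)=\big(T-t-(1-\rho^2)x\big)\phi(t+x)-\rho^2Q(t+x).$$
By (12), $H(t)/2$ differs from (14) by at most $\delta\big(|T-t|Q(t)+Q_1(t)\big)$. There are three ranges of $t$.

*For $t\le T-1$,* monotonicity and the identity $Q/Q_1=t+2Q_2/Q_1$ give $Q(t)/Q_1(t)\le T-1+o(1)$. Moreover, $|T-t|Q(t)\le TQ(t)+Q_1(t)$. Thus, for large $K$,
$$\frac{H(t)}{2Q_1(t)}\le(T-1+o(1))(1+\delta T)-T+2\delta<0.$$

*For $t\ge T+1$,* (11) gives $H(t)\le4\phi(T+1)=o(\phi(T)/T^5)$.

*For $|t-T|\le1$,* write $t=T+y/T$. The summation error is $o(Q_1(t)/T)$. Uniformly in this range,
$$H(t)=(2+o(1))\frac{\phi(T)}{T^3}\,e^{-y-y^2/(2T^2)}\big(y+2-\rho^2+o(1)\big).$$
The function $e^{-y}(y+2-\rho^2)$ is maximized at $y=\rho^2-1$. Therefore
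$$\sup_tH(t)\sim H(t_1)\sim2e^{1-\rho^2}\frac{\phi(T)}{T^3},\qquad t_1=T-\frac{1-\rho^2}T.\tag{15}$$

For large $K$ we always have $t_+\ge T+1$. The event $t_-<T+1$ requires $|U|>(1-\rho^2)L-\rho$. By Markov's inequality for $U^2$, its probability is at most $(1+o(1))\mathsf{SNR}/T^2$. Combining this with (15), (7), and (4) proves the upper bound in (13).

For the lower bound, let $u_1=L-\rho t_1$. Let $|U|=u_1$ with probability $(1-\rho^2)/u_1^2\sim\mathsf{SNR}/T^2$, and let $U=0$ otherwise. By (10) and (15),
$$\Omega\ge(\kappa+o(1))\,\phi(T)/T^5 .$$
In particular $D_2\le2D_1$, and (11) gives $D_1=O(\phi(T))$. Thus $B\to1$ and $(B-A)^2=O(\ell^4+\zeta^2+\phi(T)^2)$. The correction in (4) is absorbed by the error terms in (13). ∎

**Corollary 7:** *At fixed SNR, as $K\to\infty$,*
$$\Gamma(L^*)=K^{-2\rho^2+o(1)} .$$

*Proof:* Substitute (2) into (13). ∎

*Remark:* At 0 dB, each additional bit thus asymptotically reduces the worst-case loss at $L^*$ by 3 dB, compared with 6 dB in Gaussian noise. The harmful impulses lie inside the quantization range. Much larger impulses would be clipped, which removes noise. Those of Theorem 6 shift the input just enough for the peaks of the signal to be clipped.

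## VI. Asymptotic Analysis: The Minimax Loading Factor

Let $\Gamma^*=\inf_L\Gamma(L)$. A sequence of loading factors is *asymptotically minimax* if $\Gamma(L)\sim\Gamma^*$.

**Theorem 8:** *Let $K\to\infty$, with $\rho\in(0,1)$ allowed to depend on $K$.*

*(i) If $\rho^2K\ge\ln K$, then $\Gamma^*$ and every asymptotically minimax $L$ satisfy*
$$\Gamma^*\sim\frac{\ln(\rho^2K)}{3\rho^2K^2},\qquad L\sim\frac{2\sqrt{\ln(\rho^2K)}}\rho .$$

*(ii) If $\rho^2K\le1$ and $\rho K\to\infty$, they satisfy*
$$\Gamma^*\sim\frac{2\ln(\rho K)}{\pi^2\rho^2K^2},\qquad L\sim\frac{\pi\rho K}{\sqrt{\ln(\rho K)}} .$$

*(iii) $\Gamma^*\to0$ if and only if $\rho K\to\infty$.*

*Proof:* See Appendix B. ∎

At fixed SNR, part (i) and (2) give $\Gamma^*\sim\mathsf{mmse}/\rho^2$. Hence the loss in (8) is asymptotically the smallest possible, and $L^*/\rho$ is asymptotically minimax. Theorem 6 sharpens this conclusion.

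**Corollary 9:** *Fix the SNR, and let $T_K>0$ solve $6\rho^2\kappa K^2\phi(T)=T^5$. As $K\to\infty$,*
$$\Gamma^*=\frac{T_K^2+2+o(1)}{12\rho^2K^2},$$
*and $L=T_K/\rho$ attains this expansion.*

*Proof:* We have $T_K^2\sim4\ln K$. By Theorem 8(i), it suffices to consider $\rho^2L^2=T_K^2+x$ with $x=o(T_K^2)$. Then (13) reads
$$12\rho^2K^2\,\Gamma(L)=T_K^2+x+(2+o(1))e^{-x/2}+o(1).$$
The minimum of $x+2e^{-x/2}$ is $2$, attained at $x=0$. ∎

*Remark:* Let $\mathsf{SNR}=K^{-\nu}$. By Theorem 8, the minimax loss in nats, divided by $\mathsf{mmse}$, tends to
$$1-\nu\quad(0<\nu<1),\qquad\qquad \frac{3(2-\nu)}{\pi^2}\quad(1\le\nu<2).$$
The jump at $\nu=1$ reflects a change of mechanism. In case (i), overload is balanced against the granular term $\ell^2/12$. In case (ii), it is balanced against noise that sits at the centers of the cells, where a weak signal seldom changes the output.

## VII. Recovering the Gaussian-Noise Loss

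The worst noise in Theorem 6 is tuned to a single loading factor. The identity
$$e^{v^2/2}G(v)=-2\big(e^{v^2/2}S(v)\big)'$$
suggests averaging over loading factors with a distribution function proportional to $e^{v^2/2}$. We use a slightly smaller exponent, which leaves room for discretization errors.

Put $L_0=2\sqrt{\ln(2K)}$, $\ell_0=L_0/K$, and $\theta=1-L_0^{-2}$. Let $\Lambda\in[1,L_0]$ be independent of the signal and the noise, with distribution function
$$M(v)=e^{\theta(v^2-L_0^2)/2},\qquad 1\le v\le L_0 .$$
Here $M=0$ below $1$ and $M=1$ above $L_0$.

**Theorem 10:** *Suppose that $\rho K\ge64\ln^2(2K)$. For every noise law, each of the following $2K$-level receivers satisfies (3) with*
$$\gamma\le\frac{\ln(2K)+6}{3K^2}.\tag{16}$$

*(a) Random gain: the uniform quantizer $q_{\Lambda/K,\Lambda}$, with $\Lambda$ drawn independently for each channel use.*

*(b) Modified levels: the deterministic quantizer with thresholds $k\ell_0$, $|k|<K$, and levels $\pm y_k$, where*
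$$y_k=\frac{\ell_0}2+\ell_0\sum_{j=1}^{k-1}\big(1-M(j\ell_0)\big),\qquad 1\le k\le K.$$

*(c) Informed gain: the uniform quantizer with some $L\in[1,L_0]$ that depends on the noise law.*

*Proof:* Let $\ell$ be either $\Lambda/K$ or $\ell_0$. We bound the average over $\Lambda$ of $\psi$ for $q_{\ell,\Lambda}$. Integrals without limits are over $[1,\infty)$. Put $J=\int vMS$, which is at most $\mathrm EV^2/2$.

On $(1,L_0)$ we have $M'=\theta vM$, and beyond $L_0$ we have $M'=0$. Integration by parts gives
$$\int Mf\le M(1)+\theta J,\qquad \int vMf\le M(1)+(1+L_0)J.\tag{17}$$
The first inequality yields
$$\mathrm E\int_\Lambda^\infty G=\int MG\le2M(1)-\frac{2J}{L_0^2}.\tag{18}$$

Next, differentiate the formula for $f$ in (5). Split each term according to whether the argument of $\phi$ exceeds $L_0$ in magnitude. This gives
$$\int M|f'|\le\frac{L_0}\rho\int Mf+\frac{4\phi(L_0)}\rho .$$
Since $G'=2(f'-S+vf)$, combining this with (17) gives
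$$\ell_0\int M|G'|\le\frac{8L_0^2}{\rho K}\big(J+M(1)+\phi(L_0)\big)\le\frac2{L_0^2}\big(J+M(1)+\phi(L_0)\big).\tag{19}$$
The last step uses the hypothesis, which reads $\rho K\ge4L_0^4$.

By (12) and $\ell\le\ell_0$, the average of $\Omega$ is at most the sum of the bounds in (18) and (19). The terms containing $J$ cancel, and with them all dependence on the noise.

The hypothesis forces $K>30$, so $L_0^2>16$. We also have $M(1)\le e/(4K^2)$ and $\phi(L_0)\le0.1/K^2$. Therefore
$$\mathrm E\,\Omega\le2M(1)+\tfrac18\big(M(1)+\phi(L_0)\big)\le\frac{1.5}{K^2}.$$
Since $\ell\le\delta\le1/L_0$, the remainder in (7) satisfies $|R|\le10e^{-2\pi^2L_0^2}\le0.5/K^2$. Thus
$$\mathrm E\,\psi\le\frac{\ell_0^2}{12}+\frac2{K^2}=\frac{\ln(2K)+6}{3K^2}.$$

In case (a), the channel remains memoryless, and (3) and (4) hold with $A$ and $B$ averaged over $\Lambda$. This proves (16).

In case (b), the quantizer is the average of $q_{\ell_0,\Lambda}$ over $\Lambda$. Its $A$ is the average of the values of $A$. By Jensen's inequality, its $B$ is at most the average of the values of $B$. Hence its $\psi$ obeys the same bound.

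In case (c), choose a value of $\Lambda$ for which $\psi$ does not exceed its average. ∎

By (2), the right side of (16) is asymptotic to $\mathsf{mmse}$. Changing the levels was found in [3, Sec. VII-B] to bring little gain in Gaussian noise. Part (b) shows that it matters when the noise law is unknown.

**Corollary 11:** *For the uniform quantizer at fixed SNR, as $K\to\infty$,*
$$\sup_U\inf_L\gamma\sim\mathsf{mmse},\qquad\qquad \inf_L\sup_U\gamma\sim\Big(1+\frac1{\mathsf{SNR}}\Big)\mathsf{mmse}.$$

*Proof:* For the first relation, Gaussian noise gives the lower bound and Theorem 10(c) gives the upper bound. The second follows from Theorem 8(i) and (2). ∎

## VIII. Concluding Remarks

At fixed SNR and high resolution, Gaussian noise is asymptotically the worst case if the gain is chosen with knowledge of the noise law. If one gain must serve all laws, the loading factor should be enlarged by $\sqrt{1+1/\mathsf{SNR}}$, and the loss grows by $1+1/\mathsf{SNR}$. A random gain or a modified table of levels removes this factor.

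The following questions remain open.

- Theorem 8 does not give the leading term of $\Gamma^*$ when $1<\rho^2K<\ln K$.
- Our lower bounds use noise that is not circularly symmetric. The guarantees in Theorems 5 and 10 cover circular noise, but the minimax loss over that smaller class may be lower.
- The hypothesis of Theorem 10 requires high resolution. We have not determined the best random gain for small $b$.

## Appendix A: Proof of Lemma 4

For $k\ge1$, the pair of thresholds $\pm k\ell$ contributes $\ell\operatorname{sgn}(v)\mathbf 1\{|v|\ge k\ell\}$ to $q$ and $2k\ell^2\,\mathbf 1\{|v|\ge k\ell\}$ to $q^2$. By Gaussian integration by parts, its contribution to $A$ is $\ell f(k\ell)$. Its contribution to $B$ is $2k\ell^2S(k\ell)$. This gives $D_1$ and $D_2$.

Write $q_{\ell,\infty}(v)=v+e(v)$ and $\omega_k=2\pi k/\ell$. The periodic error has the Fourier series
$$e(v)=\sum_{k\ge1}\frac\ell{\pi k}\sin\omega_kv,\qquad e(v)^2=\frac{\ell^2}{12}+\sum_{k\ge1}\frac{\ell^2}{\pi^2k^2}\cos\omega_kv .$$
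Averaging over $\rho N$ multiplies the $k$th harmonic by $\xi^{k^2}$. Given $U=u$, the value of $A_\infty$ is the derivative of $\mathrm E\,q_{\ell,\infty}(u+\rho N)$ in $u$. This proves the first formula in (6).

Since $\mathrm E[\rho Ne(V)]=\rho^2(A_\infty-1)$, expanding $\mathrm E(V+e(V))^2$ proves the second formula, with
$$r=\sum_{k\ge1}\xi^{k^2}\,\mathrm E\Big[\frac{2\ell}{\pi k}U\sin\omega_kU+\frac{\ell^2}{\pi^2k^2}\cos\omega_kU\Big].$$
The bound on $r$ follows from $\mathrm E|U|\le1$. Finally, (7) holds with $R=r-2(1-\rho^2)(A_\infty-1)$. This obeys the stated bound, and it is nonnegative when $\rho=1$ and $U=0$. ∎

## Appendix B: Proof of Theorem 8

We begin with bounds from Gaussian noise. In that case $\gamma_{\rm G}=\min_c\mathrm E(N-cq(N))^2$. The quantizer is constant on $[L,L+1]$ and on every interval $((k-1)\ell,k\ell)$. Bounding the density from below on these intervals gives
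$$\Gamma(L)\ge\gamma_{\rm G}\ge\max\Big\{\frac{\phi(L+1)}{12},\ \frac{\ell^2}6Q(\ell)\Big\}.\tag{20}$$
Likewise, $\gamma_{\rm G}\ge\phi(1)/12$ if $\ell\ge1$. Consequently,
$$\Gamma(L)\to0\quad\Longrightarrow\quad L\to\infty,\quad \ell\to0,\quad \Gamma(L)\ge(1-o(1))\frac{\ell^2}{12}.\tag{21}$$

### Part (i)

Put $n=\rho^2K$ and $\tau=\rho^2\ln n/(3n^2)$, which is the claimed value. Then $\delta=T/n$ and $\ell^2=\rho^2T^2/n^2$. Since $n\ge\ln K$, the condition $T^2=O(\ln n)$ implies $\delta\to0$ and $\zeta=o(K^{-2})$.

*Upper bound.* Take $T^2=4\ln n$, so that $\ell^2/12=\tau$. For large $K$ we have $T\ge2$ and $\delta\le1$. Each summand $g_t(j\delta)$ is at most $\phi(y)-TQ(y)$, where $y=t+j\delta$. This expression has the following bounds.

- For $y\le T-1$, it is nonpositive, because $\phi(y)/Q(y)\le T-1+1/(T-1)\le T$.
- For $T-1<y<T$, it is at most $\phi(T)$, by (9).
- For $y\ge T$, it is at most $\phi(y)$.

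Summing gives $H(t)\le8\phi(T)$ for all $t$. If $\rho\ge1/2$, this yields $\Omega\le64\rho^2\phi(T)$.

If $\rho<1/2$, then $\Pr(|U|>L/2)\le4/L^2\le\rho^2$. Outside this event $t_-\ge T/(2\rho^2)$, and $t_+$ always satisfies this bound. Also,
$$\phi\big(T/(2\rho^2)\big)\le\phi(T)\,e^{-3/(8\rho^4)}\le\rho^2\phi(T).$$
By (11), we again obtain $\Omega\le64\rho^2\phi(T)$.

Since $\rho^2\phi(T)=o(\tau)$, (7) gives $\Gamma^*\le(1+o(1))\tau$.

*Lower bound.* Let $L$ be asymptotically minimax. By the upper bound and (21), $T^2\le(4+o(1))\ln n$. It suffices to prove $T^2\ge(4-o(1))\ln n$, since (21) then gives $\Gamma(L)\ge(1-o(1))\tau$. We may treat the following two cases along separate subsequences.

If $(1-\rho^2)L^2<1$, then $T^2>L^2-1$. By (20), $\phi(L+1)=O(\ln n/n^2)$, and the claim follows.

Otherwise, let $|U|=(1-\rho^2)L$ with probability $1/((1-\rho^2)L^2)$, and let $U=0$ otherwise. Then $t_\pm\ge T$ always, and $t_-=T$ with probability at least $1/L^2$. By (10),
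$$\Omega\ge\frac{2\rho^2Q_2(T)}{T^2}.\tag{22}$$

We next show that the correction in (4) is negligible. Define a measure $\mu$ on $[0,\infty)$ by
$$\int F\,d\mu=\mathrm E\sum_\pm\delta\sum_{j\ge0}F(t_\pm+j\delta).$$
Then $D_1=\int\phi\,d\mu$, and (10) gives $\Omega\ge2\int Q_1\,d\mu$. Since $L\to\infty$ and $\mathrm EU^2\le1$, both $t_\pm$ tend to infinity in probability. Hence $\int e^{-x}d\mu\to0$.

On $[0,\infty)$, both $\phi$ and $\phi^2/Q_1$ are $O(e^{-x})$. Thus $D_1\to0$, and the Cauchy–Schwarz inequality gives $D_1^2=o(\Omega)$. As $0\le D_2\le2D_1$, Lemma 4 gives $B\to1$ and $(B-A)^2=o(\ell^2+\Omega)$.

It follows that $\Gamma(L)\ge(1-o(1))\Omega$. By (22), $Q_2(T)/T^2=O(\ln n/n^2)$, which proves the claim.

### Part (ii)

Put $m=\rho K$ and $\tau=2\ln m/(\pi^2m^2)$, so that $L=m\delta$. The assumption $\rho^2K\le1$ gives
$$T\le\delta,\qquad \ell L\le\delta^2,\qquad \rho\le1/m,\qquad 1/\rho\ge\sqrt K.\tag{23}$$
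When $\ell\le1$, (11) shows that the terms with $t_\pm\ge1/\rho$ contribute $o(K^{-2})$ to $D_1$. If they also satisfy $t_\pm\ge T$, then by (10) they contribute $o(K^{-2})$ to $D_2$.

*Upper bound.* Take $\delta^2=\pi^2/\ln m$. Then $2/L^2=\tau$ and $\zeta\sim m^{-2}=o(\tau)$. By (23), $\ell^2=o(\tau)$. The event $t_-<1/\rho$ requires $|U|>L-1$, so
$$\Omega\le2D_1\le\frac{2(1+\delta)}{(L-1)^2}+o(K^{-2}).$$
Hence $\Gamma^*\le(1+o(1))\tau$.

*Lower bound.* Let $L$ be asymptotically minimax, so that $L\to\infty$ and $\ell\to0$. Consider noise supported on the cell centers $(\mathbb Z+\frac12)\ell$. By (6) and Gauss's product identity,
$$A_\infty=1+2\sum_{k\ge1}(-1)^k\xi^{k^2}=\prod_{k\ge1}\frac{1-\xi^k}{1+\xi^k}\le1-\xi .$$
By symmetry, $\mathrm E[q_{\ell,\infty}(V)\mid U]=U$, so $B_\infty\ge1-\rho^2$. Thus
$$0\le A\le1-\xi-D_1,\qquad B\ge1-\rho^2-D_2.\tag{24}$$

First choose such a noise with $|U|\le2$. Then $D_2=o(K^{-2})$, and (24) gives
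$$\xi\le\Gamma(L)+\rho^2+o(K^{-2}).\tag{25}$$
The right side is $O(\ln m/m^2)$. Therefore $\delta^2\le(\pi^2+o(1))/\ln m$. In particular, $\delta\to0$ and $2/L^2\ge(1-o(1))\tau$.

Next choose $s\in[\delta^{-1/2},\delta^{-1/2}+\delta)$ so that $L+\rho s$ is a cell center. Let $|U|$ take the values $L+\rho s$ and $\ell/2$. The power constraint gives the first value a probability $p\sim1/L^2$, and at this value $t_-=-s$. All other terms contribute $o(K^{-2})=o(p)$. Using $\rho\le T\le\delta$, we obtain
$$D_1\sim p,\qquad D_2=p\cdot O(Ts+\rho^2s^2)+o(p)=o(p),\qquad \rho^2=\frac{T^2}{L^2}=o(p).$$
By (24),
$$\Gamma(L)\ge\frac{2-o(1)}{L^2}\ge(1-o(1))\tau .$$
Together with the upper bound, this proves $\Gamma^*\sim\tau\sim2/L^2$.

### Part (iii)

If $m=\rho K\to\infty$, take $L=\sqrt m$. Then $\ell\le\delta=m^{-1/2}\to0$. By (11) and Markov's inequality, $D_1\to0$ uniformly over the noise laws. Since $\Omega\le2D_1$, (7) gives $\Gamma^*\to0$.

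Conversely, suppose that $\Gamma(L)\to0$ while $m$ is bounded along a subsequence. Then $\rho^2K\le1$ eventually along it, and the derivation of (25) applies. It gives $\xi\to0$, hence $\delta\to0$. But (21) gives $L=m\delta\to\infty$, a contradiction. ∎
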